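# How Far Integrally Convex Functions Are from Discrete 2-convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a discrete 2-convex function, in the sense of Fujishige and Tardella, any two points can be replaced by two points with the same sum and at $\ell_\infty$-distance at most one, without increasing the total function value. We ask what distance must be allowed if this is to hold throughout the class of integrally convex functions on $\mathbb{Z}^n$. For integrally convex sets the answer is superpolynomial but subexponential: it lies between $2^{\Omega(n^{1/3})}$ and $2^{O(\sqrt n\log n)}$. For integrally convex functions it lies between $2^{\Omega(\sqrt n)}$ and $(2n)^{2n}$. Both lower bounds come from pairs of points that admit no replacement at all. For every $k\ge2$ we also obtain discrete 2-convex sets whose $k$-scalings contain such pairs at distance $2^{\Omega(n^{1/3})}$.

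**Keywords:** Integrally convex functions, discrete 2-convexity, integer decomposition, parallelogram inequality, scalability

**MSC:** 90C27 · 90C10 · 52B20

## 1. Introduction

A convex function on $\mathbb{R}^n$ does not increase in total value when two points are both moved to their midpoint. On the lattice $\mathbb{Z}^n$ the corresponding requirement is that, for given $x$ and $y$, there be integer points $u$ and $v$ with

$$u+v=x+y,\qquad \|u-v\|_\infty\le r,\qquad f(u)+f(v)\le f(x)+f(y). \tag{1.1}$$

Fujishige and Tardella [4] call $f$ *discrete 2-convex* if (1.1) can always be satisfied with $r=1$. Their class contains the L$^\natural$-convex and M$^\natural$-convex functions, the globally discrete midpoint convex functions [9], and the directed discrete midpoint convex functions [14]. It is contained in the class of integrally convex functions of Favati and Tardella [3]. The two classes agree for $n\le3$, while for $n=4$ a pair at distance two can violate (1.1) with $r=1$ [4, Corollary 3.4 and Example 1].

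That example leaves room for a positive result: every integrally convex function might satisfy (1.1) with a moderate $r$, such as a polynomial in $n$. We show that this is false, even for sets. Let $\rho_n$ be the least $r$ that works for all integrally convex functions on $\mathbb{Z}^n$, and let $\rho_n^{\rm set}$ be the least $r$ that works for the indicator functions of integrally convex sets. We prove

$$2^{\Omega(n^{1/3})}\le\rho_n^{\rm set}\le(8n^5)^{\lceil\sqrt n\rceil},\qquad 2^{\Omega(\sqrt n)}\le\rho_n\le(2n)^{2n}, \tag{1.2}$$

where the lower bounds hold for all sufficiently large $n$ and the upper bounds for $n\ge2$. Thus $\rho_n^{\rm set}$ grows faster than every polynomial and more slowly than every exponential. We do not determine the exact exponents.

Our examples are discrete 2-convex apart from a piece of constant dimension. They therefore also limit two results that [4] proves for functions with a locally hereditary orientation, namely the parallelogram inequality and scalability (see Section 4.3).

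We know of no earlier estimate of the growth of $\rho_n$ or $\rho_n^{\rm set}$. Moriguchi, Murota, Tamura, and Tardella [8] showed that scaling can destroy integral convexity for $n\ge3$, and gave a quadratic lower bound for a different quantity, the proximity distance. Splittings into two nearly equal integer points go back to the work of Baum and Trotter [1] on totally unimodular systems, and Lancini and Pisanu [6] have recently characterized the cones that admit them. Murota and Tamura [12] showed that the sum of two integrally convex sets comes within distance one of every integer point of its convex hull. By (1.2), the summands themselves may nevertheless have to be very far apart.

Section 2 fixes terminology and lists the known results that we use. Section 3 reduces the lower bounds to a problem on discrete 2-convex functions, which is solved for sets in Section 4 and for functions in Section 5. The upper bounds are proved in Section 6, and Section 7 states what remains open.

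## 2. Definitions

We write $[n]=\{1,\dots,n\}$, $\chi_i$ for the $i$th unit vector, and $\mathbf 1$ for the all-ones vector. For $c\in\mathbb{R}^n$ put

$$N(c)=\{z\in\mathbb{Z}^n\mid \lfloor c\rfloor\le z\le\lceil c\rceil\}.$$

Functions $f:\mathbb{Z}^n\to\mathbb{R}\cup\{+\infty\}$ are assumed to have a nonempty effective domain $\mathrm{dom}(f)$. A term defined for functions applies to a set through its indicator function.

### 2.1. Radius and rigid pairs

The *radius* $\rho(f)$ is the least $r\ge0$, possibly infinite, such that (1.1) has an integer solution $u,v$ for all $x,y\in\mathrm{dom}(f)$. Thus $f$ is discrete 2-convex exactly when $\rho(f)\le1$. The numbers $\rho_n$ and $\rho_n^{\rm set}$ are the suprema of the radius over integrally convex functions and sets in $\mathbb{Z}^n$. They are nondecreasing in $n$, since we may append coordinates fixed at zero.

A pair $\{x,y\}\subseteq\mathrm{dom}(f)$ is *rigid* if $f(u)+f(v)>f(x)+f(y)$ for every other pair of integer points $u,v$, possibly equal, with $u+v=x+y$. In that case $\rho(f)\ge\|x-y\|_\infty$.

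### 2.2. Integral convexity

The reader may take the following characterization as the definition of integral convexity.

**Proposition 2.1** ([3], [9, Theorem A.1]): *A function $f$ is integrally convex if and only if, for all $x,y\in\mathrm{dom}(f)$ and $c=\frac12(x+y)$, there is a probability distribution on $N(c)$ with mean $c$ under which the expectation of $f$ is at most $\frac12(f(x)+f(y))$.*

In particular, restriction to an integer box preserves integral convexity.

**Proposition 2.2** ([10, 11]): *Let $S\subseteq\mathbb{Z}^n$ be finite and integrally convex, and let $F$ be a face of its convex hull.*

(a) *Every $w\in F$ is a convex combination of points of $F\cap S\cap N(w)$.*

(b) *The linear space parallel to $F$ is spanned by vectors in $\{0,\pm1\}^n$.*

(c) *A point $w\in\mathbb{Z}^n$ belongs to $S$ if $\langle s,w\rangle\le\max_{x\in S}\langle s,x\rangle$ for all $s\in\{0,\pm1\}^n$.*

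For (a) and (b) see [11, Propositions 2.4 and 2.5]. Part (c) follows from the discrete Fenchel duality theorem [10, Theorem 1.1]. Applied to $S$ and the separable concave function $-\|\cdot-w\|_1$, it gives

$$\min_{x\in S}\|x-w\|_1=\max_{s\in\{0,\pm1\}^n}\Big(\langle s,w\rangle-\max_{x\in S}\langle s,x\rangle\Big).$$

**Proposition 2.3** ([7, Theorem 4.2]): *If $f$ is integrally convex with a finite effective domain and $C>0$, then $x\mapsto\min_y\{f(y)+C\|x-y\|_1\}$ is integrally convex.*

### 2.3. Linear systems

A polyhedron $P$ is *halvable* if every $c\in P\cap\frac12\mathbb{Z}^n$ is the midpoint of two points of $P\cap N(c)$. If such a polyhedron has integer points, they form a discrete 2-convex set.

**Proposition 2.4** (cf. [1], [13, Chapter 19]): *If $A$ is totally unimodular and $b$ is integral, then $\{x\mid Ax\le b\}$ is halvable.*

Indeed, the system $\lfloor c\rfloor\le u\le\lceil c\rceil$, $\lfloor Ac\rfloor\le Au\le\lceil Ac\rceil$ has an integer solution $u$, and $2c-u$ is also a solution.

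We mostly apply this to *flow systems*. These consist of integral bounds on variables and of equations between sums of variables, where each variable occurs at most once on a left-hand side and at most once on a right-hand side. Such systems are totally unimodular.

**Proposition 2.5** ([2], [13, Theorem 17.2]): *Let $A$ be an integer matrix with $m$ columns whose subdeterminants are at most $\Delta$ in absolute value. If $A\nu\le b$ has an integer solution, then every real solution is within $\ell_\infty$-distance $m\Delta$ of an integer solution.*

## 3. Anchored Functions and Rigid Pairs

### 3.1. Gluing along one coordinate

If $f(x,t)$ and $g(t,y)$ have only the scalar variable $t$ in common, we say that $f(x,t)+g(t,y)$ is obtained by *gluing* them along $t$. In all our applications its effective domain contains $0$.

**Lemma 3.1:** *Gluing preserves integral convexity, and it preserves discrete 2-convexity.*

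*Proof.* Take two points in the effective domain of the glued function. Proposition 2.1 gives one distribution for $f$ and one for $g$. Their $t$-marginals agree, because a distribution on at most two consecutive integers is determined by its mean. Coupling them over $t$ gives the distribution required for the sum. In the discrete 2-convex case, the pair supplied by $f$ and the pair supplied by $g$ have the same two $t$-values, and we match them accordingly. □

### 3.2. From anchored functions to rigid pairs

Fix the constant $K_0=2^{15}$. We call $f$ *anchored at $y$* if $0,y\in\mathrm{dom}(f)$, $y(1)=K_0$, and

$$f(u)+f(y-u)>f(0)+f(y)\qquad(u\in\mathbb{Z}^n\setminus\{0\},\ u(1)=0). \tag{3.1}$$

**Lemma 3.2:** *Let $f$ be discrete 2-convex on $\mathbb{Z}^n$ and anchored at $y$. Then some integrally convex function in $n+O(1)$ variables has a rigid pair at distance $\|y\|_\infty$. It is an indicator function if $f$ is one.*

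*Proof.* We start from the configuration underlying [4, Example 1]:

$$E=\{(0,0),\ (\chi_1,1),\ (\chi_2,1),\ (\chi_3,1),\ (\mathbf 1,1),\ (\mathbf 1,2)\}\subseteq\mathbb{Z}^3\times\mathbb{Z}.$$

Its only pair at distance more than one is $\{(0,0),(\mathbf 1,2)\}$. This pair is rigid, and its midpoint is the average of the other four points. Hence $E$ is integrally convex.

Next consider the polytope given by $s_0,\dots,s_{K_0}\in[0,2]$, $x_1,\dots,x_{K_0}\in[0,1]$, and

$$s_i\le s_0+1,\quad x_i\le s_i\quad(i\in[K_0]),\qquad t=\sum_i x_i .$$

Let $c$ be a half-integral point of it. If $s_i\le1$ at $c$, then $s_i\le s_0+1$ holds on all of $N(c)$. Otherwise $x_i\le s_i$ holds on all of $N(c)$. Discard one inequality for each $i$ accordingly. The incidence graph of the variables and the remaining constraints is a forest, so the remaining system is totally unimodular. The polytope is therefore halvable.

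For each $i=0,\dots,K_0$, glue a copy of $E$ to the set of integer points of this polytope, identifying the last coordinate of $E$ with $s_i$. The resulting set $S_0$ is integrally convex. It contains $0$ and the point $y_0$ at which every variable has its largest value, in particular $t=K_0$.

Suppose that $u,v\in S_0$ and $u+v=y_0$. On each copy of $E$, the vector $u$ equals $(0,0)$ or $(\mathbf 1,2)$. After exchanging $u$ and $v$ if necessary, $u$ has $s_0=0$. Then $s_i\le1$, and so $s_i=0$, for all $i$. This forces $u=0$, and $\{0,y_0\}$ is rigid.

Finally glue $S_0$ to $f$, identifying $t$ with the first variable of $f$. By (3.1), the origin and the point composed of $y_0$ and $y$ form a rigid pair. □

### 3.3. Two families of linear forms

Both constructions below use positive integers $m$ and $L<2^m$, and a vector $z$ in the box $Z=[0,L]^{3m}$ with components

$$p_i,\ q_i\quad(0\le i<m),\qquad r_i\quad(1\le i\le m).$$

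Put $\bar z=L\mathbf 1-z$. We define two families of *groups* of linear forms:

$$\mathcal A:\quad\{p_{i-1}+q_{i-1},\ r_i\}\quad(i\in[m]),$$

$$\mathcal B:\quad\{p_0,q_0\},\qquad\{r_i,p_i,q_i\}\quad(0<i<m),\qquad\{r_m\}.$$

Within each family, every variable occurs in exactly one form. For a group $G$ let

$$\mu_G(z)=\min_{\ell\in G}\ell(z),\qquad\delta_G(z)=\max_{\ell\in G}\ell(z)-\min_{\ell\in G}\ell(z).$$

Then $\mu_G$ is concave, $\delta_G$ is convex, and $\delta_G\le2L$ on $Z$. Denote their sums over the two families by $\mu_{\mathcal A},\delta_{\mathcal A},\mu_{\mathcal B},\delta_{\mathcal B}$. These sums are $1$-Lipschitz in the $\ell_1$-norm, and $\delta_{\mathcal A},\delta_{\mathcal B}\le2mL$ on $Z$. Also put

$$\theta(z)=\min_{G\in\mathcal B}\ \max_{\ell\in G}\ell(z).$$

**Lemma 3.3:** *Let $z\in Z$.*

(a) *If $z$ is integral and $\delta_{\mathcal A}(z)=\delta_{\mathcal B}(z)=0$, then $z=0$.*

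(b) *We have $\max_{G\in\mathcal A}\mu_G(z)\ge\theta(z)$ and $\max_{G\in\mathcal B}\mu_G(\bar z)=L-\theta(z)$. In particular, $\mu_{\mathcal A}(z)+\mu_{\mathcal B}(\bar z)\ge L$.*

*Proof.* (a) The equations make every variable with index $i$ equal to $2^ip_0$. Since $2^mp_0=r_m\le L<2^m$, the integer $p_0$ is zero.

(b) Every group of $\mathcal B$ contains a variable of value at least $\theta(z)$. In particular $r_m\ge\theta(z)$. Let $i$ be the least index with $r_i\ge\theta(z)$. Then $p_{i-1}$ or $q_{i-1}$ is at least $\theta(z)$, so the $i$th group of $\mathcal A$ has $\mu_G(z)\ge\theta(z)$. The equality for $\mathcal B$ holds because $\mu_G(\bar z)=L-\max_{\ell\in G}\ell(z)$ for $G\in\mathcal B$. □

## 4. A Lower Bound for Integrally Convex Sets

### 4.1. An amplifying polytope

For an integer $K\ge K_0$ put

$$m=\lceil\log_2K\rceil,\qquad L=\Big\lfloor\frac K{8m}\Big\rfloor,\qquad H=\Big\lfloor\frac K2+\frac L4\Big\rfloor .$$

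The choice of $K_0$ ensures that $K\ge96m^2$, so $12m\le L<2^m$. Write $\bar t=K-t$ and $\bar b=H-b$. Let $Q_K$ be the polytope of all $(t,z,a,b,t')$ satisfying

$$0\le t\le K,\qquad z\in Z,\qquad 0\le a,b\le H,\qquad a+b=t', \tag{4.1}$$

$$\delta_{\mathcal A}(z)\le t,\qquad a\le t+\mu_{\mathcal A}(z), \tag{4.2}$$

$$\delta_{\mathcal B}(\bar z)\le\bar t,\qquad\bar b\le\bar t+\mu_{\mathcal B}(\bar z). \tag{4.3}$$

We regard $t$ as the input and $t'$ as the output. The polytope contains $0$ and

$$y_K=(K,\ L\mathbf 1,\ H,\ H,\ 2H),$$

whose output exceeds its input:

$$2H\ge K+\frac L2-2\ge\Big(1+\frac1{64m}\Big)K. \tag{4.4}$$

**Lemma 4.1:** *If $u$ and $y_K-u$ are integer points of $Q_K$ and $u$ has input $0$, then $u=0$.*

*Proof.* Let $u=(0,z,a,b,t')$. Condition (4.2) for $u$ gives $\delta_{\mathcal A}(z)=0$ and $a\le\mu_{\mathcal A}(z)$. Condition (4.3) for $y_K-u$ gives $\delta_{\mathcal B}(z)=0$ and $b\le\mu_{\mathcal B}(z)$. By Lemma 3.3(a) we have $z=0$, and hence $a=b=t'=0$. □

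This argument uses (4.2) and (4.3) at two different points. At any single point only one of them matters, which is the reason for the next lemma.

**Lemma 4.2:** *For every positive integer $k$, the polytope $kQ_K$ is halvable.*

*Proof.* We proceed in two steps.

(I) We claim that at every point of $Q_K$, both inequalities of (4.2) or both inequalities of (4.3) have slack at least $L/4$. Recall that $\delta_{\mathcal A},\delta_{\mathcal B}\le2mL\le K/4$ and that $H+L/4\le(K+L)/2$.

If $t\ge(K+L)/2$, the claim holds for (4.2). If $\bar t\ge(K+L)/2$, it holds for (4.3). Otherwise $t,\bar t>(K-L)/2$, so the first inequalities of (4.2) and (4.3) both have slack at least $K/4-L/2\ge L/4$. Moreover, Lemma 3.3(b) gives

$$\big(t+\mu_{\mathcal A}(z)\big)+\big(\bar t+\mu_{\mathcal B}(\bar z)\big)\ge K+L .$$

One of the two terms is at least $H+L/4$, and the claim follows.

(II) The polytope $kQ_K$ is described by (4.1)–(4.3) with $K,L,H$ multiplied by $k$. Let $c$ be a half-integral point of it. By (I), one of the two pairs of inequalities has slack at least $3m$ at $c$. Passing to a point of $N(c)$ changes a slack by at most $(3m+2)/2\le3m$. So this pair holds on all of $N(c)$ and may be discarded.

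Suppose that (4.3) is discarded. Order the forms of each $G\in\mathcal A$ so that $\ell_{G,1}\ge\dots\ge\ell_{G,|G|}$ at $c$. With new nonnegative variables $e_{G,j},e,e'$, consider the equations

$$\ell_{G,j}=\ell_{G,j+1}+e_{G,j}\qquad(G\in\mathcal A,\ 1\le j<|G|),$$

$$e+\sum_{G,j}e_{G,j}=t,\qquad t+\sum_G\ell_{G,|G|}=a+e',\qquad a+b=t'.$$

Together with the bounds in (4.1), they form a flow system. Every solution satisfies (4.2), and $c$ extends to a half-integral solution. Proposition 2.4 gives the required two points.

If (4.2) is discarded, the same argument applies with $\mathcal B$ in place of $\mathcal A$ and with $(\bar t,\bar z,\bar b,\ kH-a,\ 2kH-t')$ in place of $(t,z,a,b,t')$. □

### 4.2. Chains of amplifying polytopes

**Lemma 4.3:** *For every integer $M\ge15$ there is a polytope $P\subseteq\mathbb{R}^n$, with $n=O(M^3)$, such that*

(a) *$kP\cap\mathbb{Z}^n$ is discrete 2-convex for every positive integer $k$;*

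(b) *$P\cap\mathbb{Z}^n$ is anchored at a point $y$ with $\|y\|_\infty>2^M$.*

*Proof.* Start with $Q_{K_0}$, whose input is the first coordinate. As long as the last polytope $Q_K$ has $2H\le2^M$, append $Q_{2H}$ and identify its input with the output of $Q_K$. Let $P$ be the resulting polytope, and let $y$ be composed of the points $y_K$.

Property (a) follows from Lemmas 4.2 and 3.1. Property (b) follows by applying Lemma 4.1 along the chain. By (4.4), at most $64m$ members of the chain have $\lceil\log_2K\rceil=m$, and each adds $3m+3$ variables. Summing over $m\le M$ gives $n=O(M^3)$. □

Lemmas 3.2 and 4.3, with $M$ proportional to $n^{1/3}$, now give the first lower bound in (1.2).

**Theorem 4.4** (Lower Bound for Sets): *For all sufficiently large $n$, some finite integrally convex set in $\mathbb{Z}^n$ contains two points at distance $2^{\Omega(n^{1/3})}$ whose sum is not the sum of any other two of its points. In particular, $\rho_n^{\rm set}\ge2^{\Omega(n^{1/3})}$.*

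### 4.3. Parallelogram inequalities and scalability

Let $f$ be discrete 2-convex with a locally hereditary orientation, and let $0,y\in\mathrm{dom}(f)$. The parallelogram inequality [4, Theorem 6.4] decomposes $y$ into $\|y\|_\infty$ nonzero vectors $d$, each satisfying $f(d)+f(y-d)\le f(0)+f(y)$. Only $|y(1)|$ of them have $d(1)\ne0$. Such a function can therefore be anchored at $y$ only if $\|y\|_\infty=K_0$.

Without the orientation property, Lemma 4.3 shows that there may be no nonzero $d$ with $d(1)=0$ satisfying this inequality, even though $\|y\|_\infty/y(1)$ is superpolynomial in $n$.

Scalability [4, Theorem 6.7] breaks down on the same scale. For $S\subseteq\mathbb{Z}^n$ put $S^k=\{x\in\mathbb{Z}^n\mid kx\in S\}$.

**Theorem 4.5** (Failure of Scalability): *For all sufficiently large $n$ and every integer $k\ge2$, there is a discrete 2-convex set $S\subseteq\mathbb{Z}^n$ such that $S^k$ has a rigid pair at distance $2^{\Omega(n^{1/3})}$. The constants do not depend on $k$.*

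*Proof.* Take a cycle with $2K_0$ vertices and give its edges the capacities $1$ and $k-1$ alternately. For a nonnegative integer edge weighting within these capacities, record the vector $x$ of weighted degrees and the total weight $t$. Let $T$ be the set of all $(x,t)$ obtained in this way.

Since the cycle is bipartite, $T$ is a coordinate projection of the set of integer solutions of a flow system. Lifting two points, applying Proposition 2.4, and projecting back shows that $T$ is discrete 2-convex.

At a vertex of degree $0$ both edges are empty, and at a vertex of degree $k$ both are full. Since the cycle is connected, $T^k=\{0,(\mathbf 1,K_0)\}$.

Let $S$ be obtained by gluing $T$ to the integer points of $kP$, identifying $t$ with the first coordinate, where $P$ is as in Lemma 4.3. Then $S$ is discrete 2-convex, and $S^k$ is obtained by gluing $T^k$ to the integer points of $P$. By Lemma 4.3(b), the pair $\{0,(\mathbf 1,y)\}$ is rigid in $S^k$. □

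## 5. A Lower Bound for Integrally Convex Functions

For functions, $3m$ new variables can gain a constant factor instead of the factor in (4.4). The quantity that we amplify is a graph distance.

### 5.1. Tight pairs

In this section all effective domains are finite integer boxes. A pair of points of $\mathrm{dom}(f)$, possibly equal, is *tight* if it minimizes $f(u)+f(v)$ among all pairs with the same sum. Call $f$ *strict* if every tight pair is at $\ell_\infty$-distance at most one. A strict function is discrete 2-convex. Let $d_f$ be the distance, possibly infinite, in the graph whose edges are the tight pairs.

Suppose that $f$ is strict and anchored at $y$, and that $d_f(0,y)\ge K$ for an integer $K\ge K_0$. Put

$$\gamma(x)=\min\{d_f(0,x),K\}. \tag{5.1}$$

Then $\gamma(0)=0$, $\gamma(y)=K$, and the values of $\gamma$ on a tight pair differ by at most one. We use Section 3.3 with

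$$m=\lceil\log_2K\rceil,\qquad T=\lfloor K/2\rfloor-1,\qquad L=\lfloor T/2\rfloor .$$

For $G\in\mathcal A$ put $\alpha_G(t,z)=\delta_G(z)-t$ and $\beta_G(t,z)=t+\mu_G(z)$. For $0\le t\le T$ define

$$h_1=\sum_{G\in\mathcal A}\max\{\alpha_G,0\},\qquad h_3=-\sum_{G\in\mathcal A}\beta_G,\qquad h_4=\sum_{G\in\mathcal A}\beta_G^2 .$$

For $0\le\bar t\le T$, where $\bar t=K-t$, define $h_1,h_3,h_4$ by the same formulas with $(\mathcal B,\bar t,\bar z)$ in place of $(\mathcal A,t,z)$. For $T<t<K-T$ let them be zero. Put $h_2(t,z)=\|z\|_2^2$ for all $t$. Finally let

$$g(x,z)=f(x)+\sum_{j=1}^4\varepsilon^jh_j(\gamma(x),z)\qquad(x\in\mathrm{dom}(f),\ z\in Z\cap\mathbb{Z}^{3m}).$$

We take $\varepsilon>0$ so small that sums of two values of $g$ are compared lexicographically by the corresponding sums of $f,h_1,h_2,h_3,h_4$.

**Lemma 5.1:** *Let $\{(x,z),(x',z')\}$ be tight for $g$, and put $t=\gamma(x)$ and $t'=\gamma(x')$.*

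(a) *The pair $\{x,x'\}$ is tight for $f$, and $\|z-z'\|_\infty\le1$. Thus $g$ is strict.*

(b) *If $t,t'\le T$, then $t+\mu_G(z)$ and $t'+\mu_G(z')$ differ by at most one for every $G\in\mathcal A$.*

(c) *If $\bar t,\bar t'\le T$, then $\bar t+\mu_G(\bar z)$ and $\bar t'+\mu_G(\bar z')$ differ by at most one for every $G\in\mathcal B$.*

*Proof.* The effective domain of $g$ is a product and $f$ has the highest priority. Hence $\{x,x'\}$ is tight for $f$, and $|t-t'|\le1$. Moreover, $(z,z')$ lexicographically minimizes

$$\big(h_j(t,u)+h_j(t',v)\big)_{j=1,\dots,4} \tag{5.2}$$

over integer $u,v\in Z$ with $u+v=z+z'$. The second entry of (5.2) is smallest exactly when $\|u-v\|_\infty\le1$.

Suppose that $t,t'\le T$, and let $c$ be the midpoint of $(t,z)$ and $(t',z')$. Fix $G\in\mathcal A$ and order its forms so that $\ell_1\ge\dots\ge\ell_{|G|}$ at $c$. Consider the flow system

$$\ell_j=\ell_{j+1}+e_j,\quad e_j\ge0\quad(1\le j<|G|),\qquad\sum_je_j=\tau+\alpha,\qquad\tau+\ell_{|G|}=\beta ,$$

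where $\tau$ stands for the first coordinate and $\alpha,\beta$ are free variables. On its solutions $\alpha=\alpha_G$ and $\beta=\beta_G$. Apply Proposition 2.4 to the solution determined by $c$. The two resulting points have $\tau$-values $t$ and $t'$.

Different groups use disjoint variables, so these points combine into a pair $(t,u),(t',v)\in N(c)$ with midpoint $c$. For every $G$, the values of $\alpha_G$ on this pair are the floor and the ceiling of $\alpha_G(c)$, and the same holds for $\beta_G$.

This pair attains the minimum of each of the first three entries of (5.2). Indeed, by convexity the first entry is at least $\sum_G\max\{2\alpha_G(c),0\}$, and our pair gives equality because a floor and a ceiling never have strictly opposite signs. The second entry is smallest because $\|u-v\|_\infty\le1$. For the third, concavity shows that the two values of $\beta_G$ sum to at most $2\beta_G(c)$, and our pair gives equality for every $G$.

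Therefore $(z,z')$ attains these three minima too. So $\|z-z'\|_\infty\le1$, and its two values of $\beta_G$ sum to $2\beta_G(c)$ for every $G$. Given these sums, the contribution of $G$ to the fourth entry is smallest exactly when the two values differ by at most one. Our pair achieves this for all $G$, and hence so does $(z,z')$.

The case $\bar t,\bar t'\le T$ is treated in the same way. In the remaining case we have $T\le t,t'\le K-T$. There $h_1$ vanishes, because $\delta_G\le2L\le T$, and the second entry gives $\|z-z'\|_\infty\le1$. □

**Lemma 5.2:** *The function $g$ is anchored at $y'=(y,L\mathbf 1)$, and $d_g(0,y')\ge\frac65K$.*

*Proof.* Let $(u,z)\ne0$ satisfy $u(1)=0$, and suppose that $(u,z)$ and $y'-(u,z)$ lie in $\mathrm{dom}(g)$. If $u\ne0$, the required strict inequality comes from $f$. If $u=0$, the sum of the two values of $h_1$ is $\delta_{\mathcal A}(z)+\delta_{\mathcal B}(z)$. This is positive by Lemma 3.3(a), whereas it is zero for the pair $\{0,y'\}$. So $g$ is anchored at $y'$.

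Consider a path of tight pairs from $0$ to $y'$. Along it, $t=\gamma(x)$ goes from $0$ to $K$ in steps of size at most one. Let $z_1$ be the value of $z$ at the first vertex with $t=T$, and $z_2$ its value at the last vertex with $t=K-T$. These two vertices cut the path into three parts.

By Lemmas 5.1(b) and 3.3(b), the first part has length at least $T+\theta(z_1)$. By Lemmas 5.1(c) and 3.3(b), the last part has length at least $T+L-\theta(z_2)$. Since $\theta$ is $1$-Lipschitz in the $\ell_\infty$-norm, Lemma 5.1(a) shows that the middle part has length at least $\theta(z_2)-\theta(z_1)$. The total length is at least

$$2T+L\ge\tfrac54K-5\ge\tfrac65K .\qquad\square$$

### 5.2. Iterating the construction

**Theorem 5.3** (Lower Bound for Functions): *For all sufficiently large $n$, some integrally convex function on $\mathbb{Z}^n$ has a rigid pair at distance $2^{\Omega(\sqrt n)}$. In particular, $\rho_n\ge2^{\Omega(\sqrt n)}$.*

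*Proof.* The function $t^2$ on $\{0,\dots,K_0\}$ is strict and anchored at $K_0$, and its graph distance from $0$ to $K_0$ is $K_0$. Starting from it, repeatedly replace $(f,y,K)$ by $(g,y',\lceil\frac65K\rceil)$ until $K\ge2^M$. This takes $O(M)$ steps, each of which adds $O(M)$ variables.

It remains to turn the graph distance into a coordinate. For the final $f,y,K$, with $\gamma$ as in (5.1) and a sufficiently small $\varepsilon>0$, put

$$f^*(x,s)=f(x)+\varepsilon(s-\gamma(x))^2\qquad(s\in\{0,\dots,K\}).$$

If $\{(x,s),(x',s')\}$ is tight for $f^*$, then $\{x,x'\}$ is tight for $f$. Hence $\|x-x'\|_\infty\le1$ and $|\gamma(x)-\gamma(x')|\le1$. For a fixed sum $s+s'$, the penalty is smallest when $s-s'$ is as close to $\gamma(x)-\gamma(x')$ as parity permits, and this can be achieved with $|s-s'|\le1$. So $f^*$ is discrete 2-convex.

The function $f^*$ is anchored at $(y,K)$. For a point $(u,s)$ with $u\ne0$ and $u(1)=0$, inequality (3.1) is inherited from $f$. For $(0,s)$ with $s\ne0$, the excess is $2\varepsilon s^2>0$. Since $f^*$ has $O(M^2)$ variables, Lemma 3.2 completes the proof. □

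## 6. Upper Bounds

Throughout this section $n\ge2$.

### 6.1. A subexponential bound for sets

Let two points of an integrally convex set $S$ be given. After a translation they are $0$ and $x$, and after restriction to a box we may assume that $S$ is finite. Let $P$ be the convex hull of $S$, and put $c=\frac12x$.

Let $\pi$ be the piecewise linear interpolation of $t^2$ at the integers, and put $\phi(w)=\sum_i\pi(w(i))$. For a face $F$ of $P$ and $\xi\in\mathbb{R}^n$, denote by $\mathrm{Min}(F,\xi)$ the set of minimizers of $\phi(w)-\langle\xi,w\rangle$ over $F$.

This set has $\ell_\infty$-diameter at most one, because $\pi$ is not affine on any interval of length greater than one. It contains an integer point by Proposition 2.2(a), because $\phi$ is affine on the convex hull of each $N(w)$.

**Lemma 6.1:** *Let $a\in\mathbb{Z}^n$, and let $F'$ be the face of $F$ on which $\langle a,\cdot\rangle$ is largest. For every integer point $w\in\mathrm{Min}(F,\xi)$ there is an integer point $w'\in\mathrm{Min}(F',\xi)$ with $\|w'-w\|_\infty\le\langle a,w'-w\rangle$.*

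*Proof.* Increase $\tau$ from $0$ and maintain an integer point of $\mathrm{Min}(F,\xi+\tau a)$, starting with $w$. If there is a last value of $\tau$ at which the current point is optimal, then at that value another integer minimizer has a larger inner product with $a$. Move to it.

Each move has length at most one and increases $\langle a,\cdot\rangle$ by at least one. The final point is optimal for all large $\tau$, so it belongs to $\mathrm{Min}(F',\xi)$. □

For $s\in\{0,\pm1\}^n$ put $h(s)=\max_{w\in P}\langle s,w\rangle$, and call $h(s)-\langle s,w\rangle$ the *slack* of $s$ at $w$. Let $\kappa=\lceil\sqrt n\rceil$. For $j\in[\kappa+1]$ define

$$R_j=n^{2\kappa}(8n^3)^{j-1},\qquad D_j=\{s\in\{0,\pm1\}^n\mid h(s)-\langle s,c\rangle\le R_j\},$$

and choose a basis $B_j\subseteq D_j$ of the span of $D_j$.

Put $F_0=P$. Obtain the face $F_j$ from $F_{j-1}$ by maximizing first the sum of the members of $B_j$, and then each member in turn. Let $U_j$ be the linear space parallel to $F_j$. Then

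$$U_1\supseteq U_2\supseteq\dots\supseteq U_{\kappa+1},\qquad D_j\perp U_j .$$

The next proof walks from two points to a common face. It adapts the argument of Kleinschmidt and Onn [5] for the diameter of lattice polytopes.

**Lemma 6.2:** *For each $j\in[\kappa+1]$ there is a real point $u\in U_j$ with $u,\,x-u\in P$ and $\|u-c\|_\infty\le6n^2R_j$.*

*Proof.* Minimize $\phi(u)+\phi(x-u)$ subject to $u\in U_j$ and $u,x-u\in P$. This problem is feasible, since we may take $u=0$. Let $u$ be optimal and put $v=x-u$. The optimality conditions for this polyhedral convex problem give vectors $\xi,\eta$ with

$$u\in\mathrm{Min}(P,\xi),\qquad v\in\mathrm{Min}(P,\eta),\qquad\xi-\eta\perp U_j .$$

Let $l\le j$ and $s\in D_l$. The slacks of $s$ at $0$ and $x$ are nonnegative and have average at most $R_l$. Since $s\perp U_j$, they equal its slacks at $u$ and $v$. So the slacks at $u$ and $v$ are at most $2R_l$.

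Choose an integer point $w_0\in\mathrm{Min}(P,\xi)$, so that $\|w_0-u\|_\infty\le1$. For $l=1,\dots,j$ we construct an integer point $w_l\in\mathrm{Min}(F_l,\xi)$ with

$$\|w_l-u\|_\infty\le5n^2R_l . \tag{6.1}$$

The bound for $w_{l-1}$ implies $\|w_{l-1}-u\|_1\le R_l$. Hence the total slack of the members of $B_l$ at $w_{l-1}$ is at most $3nR_l$.

Apply Lemma 6.1 to each of the at most $n+1$ maximizations that define $F_l$. The first application moves the point by at most $3nR_l$. It reaches a face on which the total slack of $B_l$ is constant and at most $3nR_l$. Each later application therefore also moves the point by at most $3nR_l$. Since $1+3n(n+1)\le5n^2$, we obtain (6.1).

In the same way, $v$ is within $5n^2R_j$ of a point of $\mathrm{Min}(F_j,\eta)$. But $\xi-\eta\perp U_j$, so $\mathrm{Min}(F_j,\eta)=\mathrm{Min}(F_j,\xi)$, and this set has diameter at most one. It follows that $2\|u-c\|_\infty=\|u-v\|_\infty\le10n^2R_j+1$. □

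**Theorem 6.3** (Upper Bound for Sets): *For $n\ge2$ we have $\rho_n^{\rm set}\le(8n^5)^{\lceil\sqrt n\rceil}$.*

*Proof.* Some $j\in[\kappa]$ satisfies

$$m:=\dim U_j-\dim U_{j+1}\le n/\kappa\le\kappa .$$

By Proposition 2.2(b), the space $U_j$ has a basis $d_1,\dots,d_p$ in $\{0,\pm1\}^n$ such that $d_{m+1},\dots,d_p$ span $U_{j+1}$. Write the point given by Lemma 6.2 as $u=\sum_i\lambda_id_i$. Consider the following system in $m$ unknowns:

$$\langle s,x\rangle-h(s)\le\sum_{i=1}^m\nu_i\langle s,d_i\rangle\le h(s)\qquad(s\in D_{j+1}). \tag{6.2}$$

Since $D_{j+1}\perp U_{j+1}$, it has the real solution $(\lambda_1,\dots,\lambda_m)$. Since $0,x\in P$, it has the integer solution $0$. Its subdeterminants are at most $m!\,n^m\le n^{2\kappa}$ in absolute value. Proposition 2.5 therefore gives an integer solution with $|\nu_i-\lambda_i|\le mn^{2\kappa}$ for all $i\le m$. (For $m=0$ there is nothing to choose.)

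Put $\nu_i=\lfloor\lambda_i\rfloor$ for $i>m$, and let $w=\sum_{i=1}^p\nu_id_i$. Then

$$\|w-c\|_\infty\le6n^2R_j+m^2n^{2\kappa}+n\le8n^2R_j ,$$

so both $w$ and $x-w$ are within $\ell_1$-distance $R_{j+1}$ of $c$. Hence every $s\in\{0,\pm1\}^n\setminus D_{j+1}$ has nonnegative slack at both points. For $s\in D_{j+1}$ the same follows from (6.2).

By Proposition 2.2(c), both $w$ and $x-w$ belong to $S$. Their distance is at most $16n^2R_j\le R_{\kappa+1}=(8n^5)^\kappa$. □

### 6.2. A bound for functions

The following inequality is obtained by summing midpoint inequalities, as is the two-dimensional parallelogram inequality in [8, Proposition 3.3].

**Lemma 6.4:** *Let $f$ be integrally convex and let $x,y\in\mathrm{dom}(f)$. If $w\in\mathbb{Z}^n$ and a positive integer $\lambda$ satisfy $\|x-y-\lambda w\|_1\le\lambda-1$, then*

$$f(x)+f(y)\ge f(x-w)+f(y+w).$$

*Proof.* Suppose first that $f$ is finite everywhere. Let $p\in\mathbb{Z}^n$, let $e\in\{0,\pm\chi_1,\dots,\pm\chi_n\}$, and put $p'=p+w+e$. The midpoint of $p$ and $p'+w$ has the integer neighborhood $\{p+w,p'\}$. Proposition 2.1 therefore gives

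$$f(p'+w)-f(p')\ge f(p+w)-f(p).$$

By assumption we can go from $y$ to $x-w$ in $\lambda-1$ steps of the form $w+e$. Chaining the corresponding inequalities proves the assertion.

In general, restrict $f$ to a finite box containing the four points. Apply the finite case to the function in Proposition 2.3, and let $C\to\infty$. □

**Theorem 6.5** (Upper Bound for Functions): *For $n\ge2$ we have $\rho_n\le(2n)^{2n}$.*

*Proof.* Let $f$ be integrally convex, let $x,y\in\mathrm{dom}(f)$, and put $z=x-y$. Suppose that $R=\|z\|_\infty>(2n)^{2n}$. One component of $z/R$ is $\pm1$. Dirichlet's approximation theorem, applied to the other components, gives a positive integer $b\le(2n)^{n-1}$ and a vector $w\in\mathbb{Z}^n$ with

$$\|w-bz/R\|_\infty\le\frac1{2n}.$$

In particular $\|w\|_\infty\le b$ and $R>4n^2b^2$. For $\lambda=\lfloor R/b\rfloor$ we get

$$\|z-\lambda w\|_1\le\frac R{2b}+nb\le\frac Rb-2\le\lambda-1 .$$

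By Lemma 6.4 we may replace $x,y$ by $x-w,\,y+w$ without increasing the total value. The new distance is $\|z-2w\|_\infty\le R-2b+1/n<R$. Repeating this step yields (1.1) with $r=(2n)^{2n}$. □

## 7. Concluding Remarks

The two-point inequality behind discrete 2-convexity extends to all integrally convex functions, but only with a radius that is superpolynomial in the dimension. A defect of constant dimension is enough to cause this, because discrete 2-convex sets and functions can amplify it. We have made no attempt to optimize the constants.

Two gaps remain in (1.2). For sets, $\log\rho_n^{\rm set}$ is bounded below by a constant multiple of $n^{1/3}$ and above by a constant multiple of $\sqrt n\log n$, and we do not know its true order. For functions, the construction reaches the exponent $1/2$, but our subexponential upper bound relies on the description of sets in Proposition 2.2(c) and is proved only for sets. We conjecture that $\log\rho_n=n^{1/2+o(1)}$, which would make the exponent in Theorem 5.3 optimal.
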